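# Testing Arbitrarily Many Inequality Hypotheses: The Exact Range of the Smoothed Indicator Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient condition for the smoothed indicator test of Chen and Szroeter to have uniformly exact asymptotic size when it is applied to sample means. The number of inequalities is unrestricted, their covariance may degenerate in any way, and only marginal moments of order $q>2$ are bounded. The condition separates the two recommended versions of the test. With sample size $T$, the logistic version accommodates $o(\sqrt{\log T})$ inequalities and the step version $o(T^{1/2-1/q})$, and neither bound can be relaxed. A vanishing shift of the statistic yields exact size for every dimension and every covariance matrix, with normal critical values and without sample splitting. The smallest order of shift that achieves this is identified. For the step version, no valid test can detect violations of smaller order.

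**KEYWORDS:** Many moment inequalities, Uniform size, Indicator smoothing, Covariance singularity, Heavy tails

**JEL SUBJECT AREA:** C1, C4

## 1 Introduction

This paper studies tests of the hypothesis that every element of a $p$-dimensional mean vector $\mu$ is non-negative. Chen and Szroeter (2014), henceforth CS, test it by summing the estimates with weights that fade out the inequalities which appear slack. They compare the studentized sum with a normal critical value. Their main result (Theorem 2 of the 2012 version, whose numbering we follow) is that the supremal null rejection probability has upper limit equal to the nominal level. It holds $p$ fixed. It also requires, in Assumption [U4]-(ii), that the sum of the nearly binding estimates have variance bounded away from zero. How far either restriction can be relaxed has remained unknown.

The contributions of this paper concern the leading case of CS, in which the estimates are sample means. We allow a deterministic shift $\lambda_T\ge0$ per inequality, so that $\lambda_T=0$ is the original test. Let $s_T$ be a lower bound on the standard deviation of the nearly binding sum, divided by $p$. We prove that size is uniformly exact at all levels **if and only if**
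$$\frac{s_T+\lambda_T}{b_T+T^{1/q-1/2}}\longrightarrow\infty ,$$
where $b_T$ is the order of the selection bias of the smoother.

Taking $\lambda_T=0$ gives the precise replacement for [U4]-(ii), and with it the number of inequalities that the original test can bear. Taking $s_T=0$ gives a test that needs no condition on dimension or dependence. We also obtain the power of the step version in growing dimension and show that its shift cannot be improved in order by any test.

We now review related work. The generalized moment selection tests of Andrews and Soares (2010) have fixed $p$ and simulated critical values. The conditional chi-squared test of Cox and Shi (2023) needs neither simulation nor tuning and has exact size. Its uniformity theorem keeps the dimension fixed and bounds the determinant of the underlying correlation matrix away from zero. Chernozhukov, Chetverikov and Kato (2019) allow arbitrary correlations and $p$ of order $\exp(T^c)$ for some $c>0$; see also Bai, Santos and Shaikh (2022). Their critical values come from the bootstrap or from a union bound, which is conservative under strong dependence. Koning and Bekker (2019) direct power at multiple violations under a symmetry assumption.

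Validity in every dimension has been obtained by selecting on one part of the sample and testing on another (Kim and Ramdas (2024, 2025), Takatsu and Kuchibhotla (2025)). Zhang, Lee and Lei (2024) combine smooth weights with cross-validation for bounded data. The test studied here uses the whole sample for both selection and testing, and it involves no resampling. We know of no earlier necessary and sufficient condition for its validity.

Two devices below are borrowed. Adding a small constant to a critical value to guard against degeneracy is due to Andrews and Shi (2013), who keep the constant fixed. Hiding a change of mean in a rare large observation goes back to Bahadur and Savage (1956). For a different moment-dependent threshold, which concerns maxima, see Kock and Preinerstorfer (2023).

Section 2 describes the test and Section 3 the class of distributions. Section 4 presents the results on size and Section 5 those on power. Section 6 concludes. Appendix A proves validity and the power results. Appendix B constructs the distributions that establish necessity.

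## 2 Smoothed Indicators and the Shifted Test Procedure

Let $x_1,\dots,x_T$ be i.i.d. $p$-vectors with distribution $G$, means $\mu_j$ and standard deviations $\sigma_j>0$. The null hypothesis is
$$H_0:\ \mu_j\ge0\quad\text{for all } j\le p .$$
Write $\|\cdot\|_T$ for the sample standard deviation with divisor $T$, which is a seminorm. Let $\hat\mu_j$ and $\hat\sigma_j$ be the sample mean and standard deviation of coordinate $j$. The standard normal distribution function, density and $\alpha$ quantile are $\Phi$, $\phi$ and $z_\alpha$.

The tuner $K(T)$ and the smoother $\Psi$ satisfy the following assumptions.

**[S1]** $\kappa\equiv\sqrt T/K(T)\to\infty$ and $\kappa/\sqrt T\to0$.

**[S2]** $\Psi$ is of one of two types.

- *Step:* $\Psi(x)=1\{x\le1\}$. In this case put $b_T\equiv\phi(\kappa)$.
- *Sloped:* $\Psi$ is non-increasing with values in $[0,1]$ and $\Psi(0)>0$. Except at finitely many non-zero points $a_i$, it has a bounded continuous derivative $\psi$. The left limits $\tilde\psi$ of $\psi$ exist everywhere, and $\psi(0)<0$. In this case put $b_T\equiv1/\kappa$.

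The logistic and normal smoothers of CS are sloped. Their SIC and LIL tuners give $\kappa=\sqrt{\log T}$ and $\kappa=\sqrt{2\log\log T}$.

CS allow any positive scaling $\hat\theta_j$ of the estimates. We treat the *plain* scaling $\hat\theta_j=1/\hat\sigma_j$ and the *capped* scaling $\hat\theta_j=1/\max(\hat\sigma_j,|\hat\mu_j|)$, with $\hat\theta_j=1$ if the denominator vanishes. Capping truncates the t-ratio at $\pm\sqrt T$. Define
$$\tau_j\equiv\sqrt T\,\hat\theta_j\hat\mu_j,\qquad w_j\equiv\Psi(\tau_j/\kappa),\qquad u_j\equiv\hat\theta_j\hat\sigma_j\in[0,1].$$
The two components of the CS statistic are
$$Q_1\equiv\sum_j(w_j\tau_j-\Lambda_j),\qquad Q_2\equiv\Big\|\sum_jw_j\hat\theta_jx_{\cdot j}\Big\|_T ,$$
with adjustment
$$\Lambda_j\equiv\frac{u_j^2\,\tilde\psi(\tau_j/\kappa)}{\kappa}-u_j\sum_i\big(\Psi(a_i^-)-\Psi(a_i^+)\big)\,\phi(a_i\kappa/u_j).$$
Here $\Lambda_j=0$ if $u_j=0$, and the step has $\tilde\psi=0$ and the single point $a_1=1$. It follows that $-Cb_T\le\Lambda_j\le0$ for a constant $C$, which may be taken as one for the step.

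Given $0<\alpha<1/2$ and a deterministic shift $\lambda_T\ge0$, we reject $H_0$ when
$$Q_1+p\lambda_T<z_\alpha Q_2. \tag{1}$$
For $\lambda_T=0$ this is the CS test, except that CS never reject when $Q_2=0$. The results of Section 4 hold under either convention.

## 3 Distributional Assumptions

Let $y_{tj}\equiv(x_{tj}-\mu_j)/\sigma_j$. Fix $q>2$ and $B>(E|N|^q)^{1/q}$, where $N$ is standard normal.

**[G1]** $E|y_{tj}|^q\le B^q$ for every $j$.

**[G2]** If the plain scaling is used, then $p\le\exp(T/\log T)$.

With the capped scaling, $p$ is any positive integer. Nothing is assumed about the joint distribution of the coordinates.

To measure degeneracy, let $J(v)\equiv\{j:\mu_j/\sigma_j\le v\}$. Let $\omega(v)$ be the population standard deviation of $\sum_{j\in J(v)}y_{tj}$, with $\omega(v)\equiv1$ if $J(v)$ is empty. Define
$$\nu_T(G)\equiv\frac1p\,\min_{0\le v\le1/K(T)}\omega(v)\in[0,1].$$
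A fixed positive lower bound on $p\nu_T(G)$ is the counterpart of [U4]-(ii), which CS apply in their proof to such shrinking sets of nearly binding inequalities.

Let $\Gamma_0(s)$ be the set of all $G$, of all dimensions, that satisfy $H_0$, [G1], [G2] and $\nu_T(G)\ge s$. Thus $\Gamma_0(0)$ imposes no nondegeneracy condition. Finally, put
$$\varepsilon_T\equiv T^{1/q-1/2},\qquad d_T\equiv b_T+\varepsilon_T .$$

## 4 Asymptotic Test Size

### 4.1 A Necessary and Sufficient Condition for Uniform Exactness

**Theorem 1 (Range of Uniform Asymptotic Exactness).** *Assume [S1] and [S2]. Let $0\le s_T\le1$ and $0\le\lambda_T\to0$, and define*
$$\mathrm{Sz}_T(\alpha)\equiv\sup_{G\in\Gamma_0(s_T)}P_G\big(Q_1+p\lambda_T<z_\alpha Q_2\big).$$

*(1) $\mathrm{Sz}_T(\alpha)\to\alpha$ for every $\alpha\in(0,1/2)$ if and only if*
$$(s_T+\lambda_T)/d_T\longrightarrow\infty. \tag{2}$$

*(2) If $(s_T+\lambda_T)/d_T\to0$, then $\liminf_T\mathrm{Sz}_T(\alpha)\ge\Phi(z_\alpha/\sqrt2)>\alpha$ for every $\alpha\in(0,1/2)$.*

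At the 5% level, the lower bound in part (2) is about 12%. The sufficiency of (2) does not use $\psi(0)<0$. It therefore holds, with $b_T=1/\kappa$, for every smoother admitted by CS, and their tail condition [A6] is not needed.

We outline why (2) suffices. Let $R$ be a suitable deterministic set of nearly binding inequalities, and let $U_t\equiv\sum_{j\in R}y_{tj}$. Appendix A shows that under $H_0$, whatever the dimension and dependence,
$$Q_1-z_\alpha Q_2\ \ge\ \Psi(0)\big(\sqrt T\,\bar U-z_\alpha\|U\|_T\big)-O_p(p\,d_T). \tag{3}$$
The leading term is an ordinary one-sided t-test. If the standard deviation of $U_t$ dominates $pd_T$, that test has asymptotic level $\alpha$ and the remainder is negligible. Otherwise the shift absorbs both terms.

The remainder is small even when many inequalities are wrongly selected. An inequality with positive slack is more likely to be dropped than a binding one, but its slack pays for the error on average. For the step smoother this argument fails near the cutoff, where an inequality is dropped with probability about one half. Lemma 3 handles those inequalities through their pairwise correlations.

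### 4.2 The Original and the Shifted Test

**Corollary 1 (Dimension Threshold of the CS Test).** *Assume [S1] and [S2], let $\lambda_T=0$ and fix $\omega_0\in(0,1]$. Suppose $\Psi$ is sloped, or is the step with $\phi(\kappa)=o(\varepsilon_T)$. Consider all $G\in\Gamma_0(0)$ with $p\le p_T$ and $p\nu_T(G)\ge\omega_0$. The size over this class tends to $\alpha$ for every $\alpha\in(0,1/2)$ if and only if $p_Td_T\to0$. If $p_Td_T\to\infty$, its lower limit is at least $\Phi(z_\alpha/\sqrt2)$.*

For the specifications of CS, this gives the following thresholds.

| Smoother | Tuner | Uniformly exact at all levels if and only if |
|---|---|---|
| Logistic or normal | LIL | $p_T=o(\sqrt{\log\log T})$ |
| Logistic or normal | SIC | $p_T=o(\sqrt{\log T})$ |
| Step | SIC | $p_T=o(T^{1/2-1/q})$ |

CS recommend the logistic and step smoothers with the SIC tuner. The two have the same local power for fixed $p$, but very different ranges of validity.

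Setting $s_T=0$ in Theorem 1 gives the second consequence.

**Corollary 2 (Exactness in Every Dimension).** *Assume [S1] and [S2], use the capped scaling, and let $\lambda_T\to0$. The test (1) is uniformly asymptotically exact at all levels over all null distributions satisfying [G1], of any dimension and any covariance, if and only if $\lambda_T/d_T\to\infty$.*

For the step smoother with the SIC tuner, the requirement is $\lambda_T/\varepsilon_T\to\infty$. The choice $\lambda_T=1/\log T$ meets it for all $q>2$, so $q$ need not be known. Equality restrictions and intervals of vanishing length are covered without the asymmetric weights used in Appendix C of CS.

## 5 Asymptotic Power of the Test

For fixed $p$, the shift changes $Q_1$ by $o(1)$. The consistency and local power results of CS (their Theorems 3–5) therefore continue to hold under their assumptions. We now let $p$ grow. Write $m_j\equiv\sqrt T\mu_j/\sigma_j$.

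**Theorem 2 (Power in Growing Dimension).** *Use the step smoother with the SIC tuner. Let $G_T$ satisfy [G1] and [G2]. Suppose that, for a constant $C_1$, every $j$ has either $|m_j|\le C_1$ or $m_j\ge2\sqrt{\log T}$. Let $R$ be the set of indices of the first kind, let $m_R\equiv\sum_{j\in R}m_j$, and let $\omega$ be the standard deviation of $\sum_{j\in R}y_{tj}$.*

*(1) If $p(\lambda_T+\varepsilon_T)=o(\omega)$, the rejection probability is $\Phi(z_\alpha-m_R/\omega)+o(1)$.*

*(2) If $\lambda_T/\varepsilon_T\to\infty$, $-m_R\ge2p\lambda_T$ and $\omega=o(|m_R|)$, the rejection probability tends to one.*

Part (1) gives the power of the full-sample t-test on the sum over $R$, which could be used if $R$ and the $\sigma_j$ were known. In particular, the rejection probability tends to $\alpha$ along every such null sequence with $m_R=0$.

The next result applies to all tests.

**Theorem 3 (Undetectable Violations).** *Let a sequence of tests have uniform asymptotic level $\alpha$ over $\Gamma_0(0)$. Let $G_T$ be normal distributions satisfying [G2] and $\max_j(-m_j)_+=o(\varepsilon_T)$. Then the upper limit of the rejection probability under $G_T$ is at most $\alpha$.*

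To compare Theorems 2 and 3, take independent normal coordinates with $m_j=-\delta_T$ for all $j$, where $\delta_T>0$ is bounded. No valid test has non-trivial power if $\delta_T=o(\varepsilon_T)$. The same holds if $\delta_T\sqrt p\to0$, because the sample distribution then merges in total variation with the one at $\mu=0$. The test (1) is consistent when $\delta_T\ge2\lambda_T$ and $\delta_T\sqrt p\to\infty$. Since $\lambda_T/\varepsilon_T$ may diverge arbitrarily slowly, the detection boundary for these alternatives is
$$\max\big(p^{-1/2},\,T^{1/q-1/2}\big),$$
and the test attains it up to an arbitrarily slowly diverging factor.

## 6 Conclusions

For sample means, condition (2) determines when the smoothed indicator test is uniformly exact. It yields sharp limits on the number of inequalities for the original test. It also shows that a vanishing shift removes all restrictions on dimension and covariance. The step smoother with the SIC tuner has the widest range among the versions considered by CS, and its shift can be taken arbitrarily close to the optimal order.

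The results are asymptotic, and they do not cover the general asymptotically normal estimators that CS also allow. The optimality statement concerns many small violations. Against one violation among very many inequalities, the total shift $p\lambda_T$ is costly and tests based on the maximum remain preferable.

## Appendix A. Proofs of Validity and Power

Put $c\equiv-z_\alpha>0$ and $\Psi_0\equiv\Psi(0)$. Constants $C$ depend only on $q,B,\Psi,c$ and, where relevant, $C_1$. Inequalities are asserted for $T$ beyond a threshold that does not depend on $G$. Stochastic orders refer to an arbitrary sequence $G_T$ satisfying [G1] and [G2]. Define
$$Z_j\equiv\sqrt T\,\bar y_j,\qquad S_j\equiv\|y_{\cdot j}\|_T,\qquad a\equiv\min(2,q/2),\qquad\gamma_T\equiv T^{(1-a)/2}.$$
Since $q>2$, we have $T^{-1/2}\le\gamma_T$ and $\gamma_T\log^3T=o(\varepsilon_T)$. We repeatedly use the normal tail bound $E(N-v)_+\le\phi(v)/(1+v^2)$ for $v\ge0$.

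### A.1 Approximation of One or Two t-Ratios

We first show that
$$E(S_j-1)^2\le C\gamma_T^2,\qquad P(S_j<1/2)\le Ce^{-T/C}. \tag{A.1}$$
Both $|S_j-1|$ and $(S_j-1)^2$ are at most $|S_j^2-1|$. Hence $(S_j-1)^2\le|S_j^2-1|^a$. Also $S_j^2-1=T^{-1}\sum_t(y_{tj}^2-1)-\bar y_j^2$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_t|^a\le2\sum E|\xi_t|^a$ for independent centered $\xi_t$ and $1\le a\le2$. It bounds the $a$th absolute moment of the first term by $CT^{1-a}$. The Marcinkiewicz–Zygmund inequality gives $E|\bar y_j|^{2a}\le CT^{-a}$. This proves the first bound.

For the second, use [G1] to choose a constant $M$ such that the kernel $\min\{(y_{sj}-y_{tj})^2/2,M\}$ has mean at least $3/4$. The U-statistic with this kernel is at most $2S_j^2$. A U-statistic of order two with kernel in $[0,M]$ falls $v$ below its mean with probability at most $\exp(-2\lfloor T/2\rfloor v^2/M^2)$ (Hoeffding (1963)). Taking $v=1/4$ completes the proof of (A.1).

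By (A.1) and [G2], replacing the plain scaling by $1/\max(\hat\sigma_j,\sigma_j/2)$ changes the test with probability tending to zero. We make this replacement throughout Appendix A. Then $u_j\le1$ still holds, and
$$\tau_j=\frac{m_j+Z_j}{\max(S_j,1/2)}\qquad\text{or}\qquad\tau_j=\frac{m_j+Z_j}{\max(S_j,|m_j+Z_j|/\sqrt T)},$$
with $0/0=0$. In both cases **$\tau_j$ is non-decreasing in $m_j$** for given $y$.

Let $(N_j)$ be a centered normal vector with the same covariances $\rho_{jl}$ as $(y_{tj})$. Put
$$\Delta_j\equiv|\tau_j-m_j-Z_j|+|u_j-S_j|.$$

**Lemma 1 (Normal Approximation).** *Suppose $|m_j|,|m_l|\le2\sqrt{\log T}$.*

*(i) $E\Delta_j\le C\gamma_T\log T$.*

*(ii) If the partial derivatives of $f$ of orders one to three are bounded by $M$, then*
$$|Ef(\tau_j,\tau_l)-Ef(m_j+N_j,m_l+N_l)|\le CM\gamma_T\log T .$$

*(iii) If $A$ is affine with slopes in $[-1,1]$ and $1\le h\le\sqrt{\log T}$, then*
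$$E\,A(\tau_j,\tau_l)_+\le E\big(A(m_j+N_j,m_l+N_l)+1/h\big)_++C\gamma_T\log^2T .$$

**Proof.** (i) Drop the index $j$. On $\{S\ge1/2\}$ put $t=(m+Z)/S$. Then
$$|t-m-Z|\le2|m+Z||S-1|,\qquad|\tau-t|+|u-1|\le2t^2/\sqrt T\le8(m+Z)^2/\sqrt T .$$
The second bound holds because its left side vanishes unless $|t|>\sqrt T$. By (A.1) and the Cauchy–Schwarz inequality, this event contributes at most $C(1+m^2)\gamma_T$ to $E\Delta$. On $\{S<1/2\}$ we have $\Delta\le\sqrt T+3|m+Z|+1$, so that event contributes an exponentially small amount.

(ii) By (i), we may replace $(\tau_j,\tau_l)$ by $(m_j+Z_j,m_l+Z_l)$. Now use Lindeberg's method, replacing the $T$ summands one at a time by normal vectors with the same covariance. Put $\delta=\min(1,q-2)$. The second-order Taylor remainder for an increment $v$ is at most $CM\min(|v|^2,|v|^3)\le CM|v|^{2+\delta}$. The total error is therefore at most $CMT^{-\delta/2}\le CM\gamma_T$.

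(iii) Convolve $v_+$ with a fixed smooth symmetric density, rescaled to $[-1/h,1/h]$. The result lies between $v_+$ and $(v+1/h)_+$, and its first three derivatives are bounded by $Ch^2$. Apply (ii). ∎

### A.2 Lower Bound for the Difference $Q_1-z_\alpha Q_2$

Assume $H_0$ in Subsections A.2–A.4. Put $k\equiv\min(\kappa,\sqrt{\log T})$. Then $k\to\infty$, and for the step $\phi(k)\le d_T$. Define $R\equiv\{j:m_j\le r_T\}$, where
$$r_T\equiv\min(\sqrt\kappa,\,2\sqrt{\log T})\ \text{ (sloped)},\qquad r_T\equiv k-k^{1/4}\ \text{ (step)}.$$
Let $U_t\equiv\sum_{j\in R}y_{tj}$ and $Z_R\equiv\sqrt T\,\bar U$.

Since $Q_2=\|\sum_jw_j\hat\theta_j\sigma_jy_{\cdot j}\|_T$ and $\hat\theta_j\sigma_jS_j=u_j\le1$, the triangle inequality gives
$$\big|Q_2-\Psi_0\|U\|_T\big|\le\sum_{j\in R}\big(|w_j-\Psi_0|+|u_j-S_j|\big)+\sum_{j\notin R}w_j. \tag{A.2}$$
We also have
$$|w_j\tau_j-\Psi_0(m_j+Z_j)|\le|w_j-\Psi_0||\tau_j|+\Delta_j. \tag{A.3}$$
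Put $f_j\equiv|w_j-\Psi_0|(|\tau_j|+c)+(1+c)\Delta_j$. As $\Lambda_j\le0$, it follows that
$$Q_1+cQ_2\ge\Psi_0(Z_R+c\|U\|_T)+\sum_{j\in R}(\Psi_0m_j-f_j)+\sum_{j\notin R}w_j(\tau_j-c). \tag{A.4}$$

**Lemma 2 (Nearly Binding Inequalities).** *The negative part of $\sum_{j\in R}(\Psi_0m_j-f_j)$ is $O_p(pd_T)$.*

**Proof.** We show that, uniformly in $j\in R$,
$$Ef_j\le Cd_T+o(1)\,m_j. \tag{A.5}$$
Markov's inequality then gives, for each $L>0$,
$$P\Big(\sum_Rf_j>\Psi_0\sum_Rm_j+Lpd_T\Big)\le\frac{Cpd_T+o(1)\sum_Rm_j}{Lpd_T+\Psi_0\sum_Rm_j}\le\frac CL+o(1),$$
which proves the lemma. The term $\Delta_j$ in $f_j$ is covered by Lemma 1(i).

For a sloped smoother, $|w_j-\Psi_0|(|\tau_j|+c)\le Cg(\tau_j)$, where $g(v)=\min(1,|v|/\kappa)(|v|+c)$. This function has Lipschitz constant at most 3. Hence
$$Eg(\tau_j)\le Eg(m_j+Z_j)+3E\Delta_j\le C(1+m_j^2)/\kappa+C\gamma_T\log T .$$
Since $m_j^2/\kappa\le m_j/\sqrt\kappa$ on $R$, (A.5) follows.

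For the step,
$$|w_j-1|(|\tau_j|+c)\le(\tau_j+c)1\{\tau_j>k\}\le k(k+c)(\tau_j-k+1/k)_+ .$$
By Lemma 1(iii) with $h=k$, the expectation is at most
$$Ck^2\,E\big(N-(k-m_j-2/k)\big)_++C\gamma_T\log^3T. \tag{A.6}$$
If $m_j\le1/k$, the first term is at most $C\phi(k-3/k)\le C\phi(k)$. If $1/k<m_j\le k-k^{1/4}$, it is at most $Ck^3\phi(k^{1/4}-1)\,m_j=o(1)m_j$. ∎

### A.3 The Remaining Inequalities

**Lemma 3 (Slack Inequalities).** *There is a random variable $X\ge0$ with $X=O_p(pd_T)$ such that, with probability tending to one,*
$$\sum_{j\notin R}w_j(\tau_j-c)\ge-X\,1\{X>1\}.$$

**Proof.** Put $e_j\equiv(c+1-\tau_j)_+$ and $X_I\equiv\sum_{j\in I}e_j$. Each term $w_j(\tau_j-c)$ is at least $-e_j$, and it can be negative only if $e_j>1$. So for every index set $I$,
$$\sum_{j\in I}w_j(\tau_j-c)\ge-X_I1\{X_I>1\}. \tag{A.7}$$

*1. Distant inequalities.* Let $F\equiv\{j:m_j>r'\}$, where $r'=r_T$ for a sloped smoother and $r'=k+c+2$ for the step. For $j\in F$, monotonicity in $m_j$ and Lemma 1(iii) with $h=1$ give
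$$Ee_j\le\phi(r'-c-2)+C\gamma_T\log^2T\le Cd_T .$$
In the sloped case the last step uses $\phi(r'-c-2)\le Ce^{-r'^2/4}\le C(e^{-\kappa/4}+1/T)$. Thus $X_F=O_p(pd_T)$, which proves the lemma for sloped smoothers.

*2. Inequalities near the cutoff.* For the step it remains to treat
$$W\equiv\{j:k-k^{1/4}<m_j\le k+c+2\}.$$
We may suppose $n\equiv|W|\ge1$. For $j\in W$, Lemma 1(iii) gives
$$Ee_j\le\phi(k-k^{1/4}-c-2)+C\gamma_T\log^2T\le\phi(k)e^{2k^{5/4}}+C\gamma_T\log^2T. \tag{A.8}$$
Because $k^2\le\log T$, this is at most $e^{-2\delta k^2}$ for some fixed $\delta>0$. Hence $X_W\le ne^{-\delta k^2}$ with probability tending to one. Define
$$\eta\equiv e^{-k^{3/2}},\qquad Y\equiv\#\{l\in W:\tau_l\le k\},\qquad H\equiv\{Y\ge\eta^2n/2\}.$$
If $\tau_l\le k$, then $w_l(\tau_l-c)=\tau_l-c\ge1-e_l$. If $\tau_l>k$, the term is non-negative. Therefore
$$\sum_{l\in W}w_l(\tau_l-c)\ge Y-X_W .$$
As $e^{-\delta k^2}=o(\eta^2)$, this sum is non-negative on $H$, apart from an event of vanishing probability. In view of (A.7), we may take $X=X_F+1_{H^c}X_W$ once we show
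$$1_{H^c}X_W=O_p(nd_T). \tag{A.9}$$

Put $\varrho\equiv k^{-1/4}$, and call $j,l\in W$ *neighbors* if $\rho_{jl}\ge\varrho$. Let $W_1$ consist of the indices with at least $\eta^2n$ neighbors, and let $W_2\equiv W\setminus W_1$.

*3. Indices with many neighbors.* For neighbors $j$ and $l$,
$$e_j1\{\tau_l>k\}\le\big(c+1-\tau_j+\varrho(\tau_l-k)\big)_+ .$$
Apply Lemma 1(iii) with $h=1$. The normal variable that appears has mean at most $-(k-2k^{1/4})$ and variance $1+\varrho^2-2\varrho\rho_{jl}\le1-\varrho^2$. For large $k$,
$$\frac{(k-2k^{1/4})^2}{1-\varrho^2}\ge(k^2-4k^{5/4})(1+k^{-1/2})\ge k^2 .$$
Consequently $E[e_j1\{\tau_l>k\}]\le\phi(k)+C\gamma_T\log^2T\le Cd_T$.

On $H^c$, at least half of the neighbors of any $j\in W_1$ have $\tau_l>k$. Averaging over those neighbors gives $E[e_j1_{H^c}]\le2Cd_T$. Hence $1_{H^c}X_{W_1}=O_p(nd_T)$.

*4. Indices with few neighbors.* If $|W_2|<\eta n$, then (A.8) gives $EX_{W_2}\le Cnd_T$, since $\eta e^{2k^{5/4}}\le1$.

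Suppose instead that $|W_2|\ge\eta n$. Then at most a fraction $\eta$ of the ordered pairs in $W_2$ are neighbors. Fix a smooth non-increasing function $\chi$ equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$, and put $\chi_l\equiv\chi(\tau_l-k)$. Lemma 1(ii) gives $E\chi_l\ge\Phi(-c-3)-o(1)$.

For a standard normal pair, the derivative of $E\chi(v+N_j)\chi(v'+N_l)$ with respect to the correlation is $E\chi'(v+N_j)\chi'(v'+N_l)$, which lies in $[0,C]$. Together with Lemma 1(ii), this gives $\mathrm{Cov}(\chi_j,\chi_l)\le C\varrho+o(1)$ whenever $j$ and $l$ are not neighbors. The average of the $\chi_l$ over $W_2$ thus has variance at most $\eta+C\varrho+o(1)\to0$. With probability tending to one,
$$Y\ge\sum_{l\in W_2}\chi_l\ge\Phi(-c-3)\,\eta n/2\ge\eta^2n/2 ,$$
so $P(H^c)\to0$. In either case (A.9) holds. ∎

Inequality (3) follows from (A.4) and Lemmas 2 and 3.

### A.4 Proof of Sufficiency in Theorem 1

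Assume (2) and take any sequence $G_T\in\Gamma_0(s_T)$. It is enough to show that every subsequence has a further subsequence along which the upper limit of the rejection probability is at most $\alpha$.

Suppose first that $R$ is non-empty, and let $\omega$ be the standard deviation of $U_t$. Since $r_T\le\kappa$, we have $R=J(v)$ for some $v\le1/K(T)$. Hence $\omega\ge ps_T$ and $pd_T=o(\omega+p\lambda_T)$. We may assume that one of two cases holds.

If $\omega=o(p\lambda_T)$, then $Z_R$ and the remainder in (3) are both $o_p(p\lambda_T)$. The rejection probability tends to zero.

If $p\lambda_T=O(\omega)$, then $pd_T=o(\omega)$. By Minkowski's inequality,
$$T^{1-q/2}E|U_t/\omega|^q\le(Bp\varepsilon_T/\omega)^q\to0. \tag{A.10}$$
This is Lyapunov's condition. It implies $Z_R/\omega\to_dN(0,1)$ and $\|U\|_T/\omega\to_p1$. By (3), the upper limit of the rejection probability is at most $\Phi(-c)=\alpha$.

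Now suppose that $R$ is empty. Then $s_T\le1/p$, so we may assume that either $\lambda_T/d_T\to\infty$ or $pd_T\to0$. By (A.4) and Lemma 3, with probability tending to one,
$$Q_1+p\lambda_T+cQ_2\ge p\lambda_T-X1\{X>1\}.$$
In both cases the right side is non-negative with probability tending to one.

Finally, the univariate standard normal distribution belongs to $\Gamma_0(s_T)$. Under it, $Q_1+\lambda_T=\Psi_0Z_1+o_p(1)$ and $Q_2=\Psi_0+o_p(1)$, so the rejection probability tends to $\alpha$. Hence $\mathrm{Sz}_T(\alpha)\to\alpha$. ∎

### A.5 Proof of Theorem 2

Here $k=\kappa=\sqrt{\log T}$ and $\Psi_0=1$. Define $U$ and $Z_R$ using the set $R$ of the theorem. Inequalities (A.2) and (A.3) hold for any set $R$, and (A.6) does not require $m_j\ge0$.

For $j\in R$, (A.6) and Lemma 1(i) give
$$Ef_j\le Ck^2\phi(k-C_1-1)+C\gamma_T\log^3T=o(\varepsilon_T).$$
For $j\notin R$, we have $w_j(1+|\tau_j|)\le(1+k)(k+1-\tau_j)_+$. By monotonicity in $m_j$ and Lemma 1(iii), its expectation is at most $(1+k)\{\phi(k-2)+C\gamma_T\log^2T\}=o(\varepsilon_T)$. Also $|\Lambda_j|\le\phi(k)\le\varepsilon_T$. Therefore
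$$Q_1=m_R+Z_R+O_p(p\varepsilon_T),\qquad Q_2=\|U\|_T+O_p(p\varepsilon_T).$$
Part (1) now follows from (A.10). Under the conditions of part (2),
$$Q_1+p\lambda_T+cQ_2\le m_R/2+O_p(\omega+p\varepsilon_T),$$
which is negative with probability tending to one. ∎

### A.6 Proof of Theorem 3

Put $B_0\equiv\{B-(E|N|^q)^{1/q}\}/2$. For $0<\vartheta<T$, let $\xi_t$ be i.i.d. Bernoulli with mean $\vartheta/T$, independent of everything else, and define
$$\zeta_t\equiv B_0(T/\vartheta)^{1/q}\xi_t,\qquad D(\vartheta)\equiv B_0\vartheta^{1-1/q}.$$
Then $\sqrt T\,E\zeta_t=D(\vartheta)\varepsilon_T$, and $\zeta_t-E\zeta_t$ has $L^q$ norm at most $2B_0$. Adding $\zeta_t$ to an independent normal variable of unit variance cannot reduce the variance, so the sum satisfies [G1].

Choose $\vartheta_T\to0$ with $D(\vartheta_T)\varepsilon_T\ge\max_j(-m_j)_+$. The distribution of $(x_{tj}+\sigma_j\zeta_t)_{j\le p}$ then belongs to $\Gamma_0(0)$. The modified sample equals the original one with probability at least $1-\vartheta_T$. The two rejection probabilities therefore differ by at most $\vartheta_T$. ∎

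## Appendix B. Over-Rejection Examples and Proof of Necessity

We treat two situations, along a subsequence.

- **(a)** $(s_T+\lambda_T)/d_T$ is bounded. We find one level at which the test over-rejects.
- **(b)** $(s_T+\lambda_T)/d_T\to0$. We prove the bound in Theorem 1(2) at every level.

Passing to a further subsequence, either $b_T=o(\varepsilon_T)$ or $\varepsilon_T=O(b_T)$. The three examples below cover these possibilities.

In the examples, $g,g',g_1,g_2,\dots$ are independent standard normal variables, drawn afresh for each observation. Their sample means multiplied by $\sqrt T$ are $Z,Z',Z_1,Z_2,\dots$. Every example has $\mu=0$ and $p\le CT$, and satisfies [G1]. On the rejection events exhibited, $Q_2>0$ apart from an event of vanishing probability. Both conventions for $Q_2=0$ are therefore covered.

### Example 1: Rare Large Observations, $b_T=o(\varepsilon_T)$

Fix $\vartheta>0$ and take $\zeta$ as in Subsection A.6. The coordinates are $M$ copies of $g+\zeta-E\zeta$, $M$ copies of $-g+\zeta-E\zeta$, and one copy of $g'$. Thus $p=2M+1$. The standardized sum has standard deviation at least one, so $\nu_T\ge1/p$. We shall choose $M$ with $Mb_T\to0$.

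Condition on the event that all $\xi_t$ vanish, whose probability tends to $e^{-\vartheta}$. Capping is inactive with probability tending to one, and the two repeated t-ratios are
$$\tau_\pm=(\pm Z-D(\vartheta)\varepsilon_T)/\|g\|_T .$$
Their weights converge in probability to $\Psi_0$ and differ by $O_p(b_T)$. For the step they are equal with probability tending to one. Hence
$$Q_1=-(2\Psi_0+o_p(1))D(\vartheta)M\varepsilon_T+\Psi_0Z'+o_p(1),\qquad Q_2=\Psi_0+o_p(1).$$

(a) Choose $L\ge1$ with $s_T+\lambda_T\le L\varepsilon_T$, and take $M=\lfloor1/(3L\varepsilon_T)\rfloor$. Then $p(s_T+\lambda_T)\le1$, so the distribution lies in $\Gamma_0(s_T)$ and $p\lambda_T\le1$.

Set $c=2\sqrt\vartheta$. Since $1-1/q>1/2$, we can fix $\vartheta$ so large that $2\Psi_0D(\vartheta)/(3L)>2+c\Psi_0$. The test then rejects on $\{Z'\le0\}$, apart from an event of vanishing probability. The lower limit of the rejection probability is at least $e^{-\vartheta}/2$, whereas $\alpha=\Phi(-c)\le e^{-2\vartheta}/2$.

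(b) Choose $M\le T$ with $M\varepsilon_T\to\infty$ and $M(b_T+s_T+\lambda_T)\to0$. Then $Q_1+p\lambda_T\to_p-\infty$ on the conditioning event. Since $\vartheta$ is arbitrary, the size tends to one at every level.

### Example 2: Sloped Smoother, $\varepsilon_T=O(b_T)$

Fix $n$. The coordinates are $M$ copies of each of $\pm g_1,\dots,\pm g_n$, and one copy of $g'$. Thus $p=2nM+1$, the sum has standard deviation one, and $\nu_T=1/p$.

Put $\beta\equiv2M|\psi(0)|/\kappa$ and $V\equiv(\sum_{i\le n}Z_i^2)^{1/2}$. We shall keep $\beta$ bounded away from zero. The weights of $g_i$ and $-g_i$ differ by $2\psi(0)Z_i/\kappa+o_p(1/\kappa)$, and $\Lambda_j=\psi(0)/\kappa+o_p(1/\kappa)$. Therefore
$$Q_1=-\beta(V^2-n)+\Psi_0Z'+o_p(\beta),\qquad Q_2=(\beta^2V^2+\Psi_0^2)^{1/2}+o_p(\beta).$$

(a) Choose $L\ge1$ with $s_T+\lambda_T\le L/\kappa$. Take $n=2$ and $M=\lfloor\kappa/(5L)\rfloor$. Then $p(s_T+\lambda_T)\le1$ and $\beta\to\beta_0>0$.

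Put $L'\equiv3+1/\beta_0+\Psi_0^2/(2\beta_0^2)$, which does not depend on $c$. On the event $\{Z'\le0,\ V>c+L'/c\}$ we have $V(V-c)\ge L'$ and
$$c(\beta_0^2V^2+\Psi_0^2)^{1/2}\le c\beta_0V+\Psi_0^2/(2\beta_0).$$
Hence $Q_1+p\lambda_T+cQ_2\le-\beta_0+o_p(1)$ on this event. Its probability is $\frac12\exp\{-(c+L'/c)^2/2\}$. For large $c$, this exceeds $\phi(c)/c\ge\alpha$.

(b) Choose $M\le T$ with $M/\kappa\to\infty$ and $M(s_T+\lambda_T)\to0$. Then $\beta\to\infty$, and the rejection probability tends to $P(V^2-n>cV)$. Here $V^2$ is chi-squared with $n$ degrees of freedom. As $n\to\infty$, this probability tends to $\Phi(-c/\sqrt2)$.

### Example 3: Step Smoother, $\varepsilon_T=O(b_T)$

In this case $\kappa^2=O(\log T)$. For a centered normal coordinate, the Student distribution gives
$$\pi_T\equiv P(|\tau_j|>\kappa)\sim2\phi(\kappa)/\kappa .$$
Fix $\vartheta>0$ and put $n\equiv\lfloor\vartheta/\pi_T\rfloor$. The coordinates are $\pm g_1,\dots,\pm g_n$ and $n'$ copies of $g'$, where $n'\equiv\max(1,\lceil3ns_T\rceil)$. As $s_T\to0$, we have $p\sim2n$ and $p\phi(\kappa)\sim\vartheta\kappa$. Also $\nu_T=n'/p\ge s_T$ for large $T$.

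A pair $\pm g_i$ whose t-ratio is at most $\kappa$ in absolute value cancels exactly in $\sum w_j\tau_j$ and in $Q_2$. Any other pair contributes less than $-\kappa$ to $\sum w_j\tau_j$ and at most one to $Q_2$. The number $I$ of such pairs is asymptotically Poisson with mean $\vartheta$, and it is independent of $g'$. Writing $w'$ and $\tau'$ for the weight and t-ratio of $g'$, we obtain
$$Q_1\le-I\kappa+n'w'\tau'+p\phi(\kappa),\qquad Q_2\le I+n' .$$

(a) Choose $L\ge1$ with $s_T+\lambda_T\le L\phi(\kappa)$. On $\{I=1,\ \tau'\le0\}$, for large $T$,
$$Q_1+p\lambda_T\le-\kappa+3L\vartheta\kappa,\qquad Q_2\le3L\vartheta\kappa .$$
With $\vartheta=1/\{4L(1+c)\}$, the test rejects on this event. Its probability tends to $\vartheta e^{-\vartheta}/2$, which exceeds $\Phi(-c)$ for large $c$.

(b) Take $\vartheta=0.9$. Now $n'=o(\kappa)$ and $p\lambda_T=o(\kappa)$. On $\{I\ge1\}$,
$$Q_1+p\lambda_T+cQ_2\le-0.1\kappa+o_p(\kappa).$$
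The probability of this event tends to $1-e^{-0.9}>1/2>\Phi(-c/\sqrt2)$.

### Completion of the Proofs of Theorem 1 and Corollary 1

If (2) fails, situation (a) holds along some subsequence, and the examples give a level with $\limsup_T\mathrm{Sz}_T(\alpha)>\alpha$. For part (2) of the theorem, situation (b) applies to every subsequence, which gives the stated lower limit.

For Corollary 1, sufficiency follows from Theorem 1 with $s_T=\omega_0/p_T$, since the class contains the univariate standard normal distribution. For the remaining claims take $s_T=1/p_T$. Under the assumptions of the corollary only Examples 1 and 2 arise. Both have $p\nu_T\ge1$ and $p\le1/s_T=p_T$, so they belong to the class considered. ∎
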